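# Label Shift as Supervision: The Four Label Complexities of Active Learning under Label Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the label complexity of agnostic active learning under label shift, when labels come only from the source domain and the class proportions are unknown. Each class has a *signature*, the vector of its importance weights across domains. For a fixed number of classes there are four minimax rates, according to whether the signatures are tied, distinct, in convex position, or affinely independent. Let $\beta$ be the best error in the hypothesis class, $\varepsilon$ the desired excess error, and $d$ the dimension of the class. Without shift, the worst-case rate is $d\beta^2/\varepsilon^2+d/\varepsilon$. Distinct signatures give error $O(\beta)$ from a constant number of labels. Convex position removes the term $d/\varepsilon$. Affine independence, which holds for every nontrivial shift between two classes, removes $d$ altogether. In that case constantly many labels give excess error $O(\beta^2)$, and below this level the label complexity is $\Theta(\beta^3/\varepsilon^2)$. Our bounds need no blackbox predictor, no assumption on the form of the class-conditional distributions, and only polynomially many unlabeled points.

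## 1 Introduction

**Label Shift.** Domains are related by label shift when they mix the same class-conditional distributions in different proportions. Two clinics may see a disease at very different rates, although its scans look the same in both. The usual remedy is to estimate the ratios of the class proportions, called importance weights, and reweight the training data.

**Active Learning under Label Shift.** Zhao et al. (2021) asked how a learner should choose which source points to label when it will be tested on a shifted target. Their algorithm, MALLS, samples from a *medial distribution* and corrects the remaining shift by importance weighting. Its error bound includes a bias proportional to the error of a blackbox predictor. Its label bound depends on the size of the hypothesis class and on the disagreement coefficient. In that analysis the shift is a cost, so the natural goal would be to match the label complexity of learning without shift.

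**Shift as Supervision.** One can do much better than that goal. If the disease is more common in the second clinic, then scans that are over-represented there tend to show the disease. Unlabeled data from the two clinics therefore carry information about the labels.

We ask exactly how many labels this information can replace. The answer depends on the convex geometry of the class signatures, as Table 1 shows.

| Signatures | $O(1)$ labels suffice | Label complexity at smaller $\varepsilon$ | Example with $k$ classes |
|---|---|---|---|
| **Tied**: two coincide | never | $\tilde\Theta(d\beta^2/\varepsilon^2+d/\varepsilon)$ | no shift |
| **Distinct**, not in convex position | $\varepsilon\gtrsim\beta$ | $\tilde\Theta(d\beta^2/\varepsilon^2+d/\varepsilon)$ | two generic domains, $k\ge3$ |
| **Convex** position, affinely dependent | $\varepsilon\gtrsim\beta$ | $\Theta(d\beta^2/\varepsilon^2)$ | three suitable domains, $k\ge4$ |
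| **Simplex**: affinely independent | $\varepsilon\gtrsim\beta^2$ | $\Theta(\beta^3/\varepsilon^2)$ | any nontrivial binary shift; $k$ generic domains |

*Table 1: Worst-case label complexity over classes of dimension $d$ (Theorem 5). Constants depend on the class proportions.*

**Our contributions:**

1. A classification of all label shifts with positive class proportions into four types, with matching upper and lower bounds for each.
2. The rate $\beta^3/\varepsilon^2$ for simplex shifts. It does not depend on the hypothesis class. It is also below the $\beta^2/\varepsilon^2$ labels needed, without shift, to choose between just two hypotheses.
3. For shifts in convex position, a medial distribution that is built from unlabeled data and constantly many labels, and on which random sampling is minimax optimal.
4. An exchange rate between unlabeled and labeled data. Under a simplex shift of scale $\Delta$, an unlabeled point does the work of about $\Delta^2$ random labels in the dimension-dependent part of the bound. This rate cannot be improved.

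These results also show when choosing the labels matters. For simplex shifts, random labels already attain the minimax rate. For every other shift, choosing them saves a factor of order $1/\beta$ at small $\varepsilon$.

## 2 Related Works

**Active Learning.** Without shift, $\Omega(d\beta^2/\varepsilon^2)$ labels are necessary (Kääriäinen, 2006; Beygelzimer et al., 2009). Hanneke (2025) attained this leading term for every binary VC class. A further term, of order $d/\varepsilon$ in the worst case, is governed by the star number and is present even without noise (Hanneke and Yang, 2015). From Hanneke (2025) we borrow the idea of isolating a region of mass $O(\beta+\varepsilon)$ and learning separately inside it.

**Label Shift.** Lipton et al. (2018) and Azizzadenesheli et al. (2019) estimate importance weights by inverting the confusion matrix of a given predictor. We use their identity. Maity et al. (2022) give nonparametric minimax rates, and Zhao et al. (2021) treat active learning. In these works, unlabeled target data serve to estimate the weights, and the classifier is learned from labels.

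**Learning from Several Unlabeled Samples.** When the matrix of class proportions is *known* and has full rank, no labels are needed (Quadrianto et al., 2009; Lu et al., 2019). For two classes, the balanced error can be minimized up to orientation without knowing the proportions (du Plessis et al., 2013; Menon et al., 2015). Unknown proportions are identifiable under irreducibility or anchor assumptions (Scott et al., 2013; Katz-Samuels et al., 2019).

The closest work is Roberts et al. (2022). They recover classes under label shift by clustering and factorizing the output of a domain discriminator, assuming full rank and anchor regions. The observation that shift carries label information is due to this line of work. We assume neither known proportions, nor full rank, nor pure regions, and we determine how many labels are then needed.

Castelli and Cover (1995) showed that a few labels suffice to name the components of an identifiable mixture. Without a link between inputs and labels, the benefit of unlabeled data is much more limited (Ben-David et al., 2008; Göpfert et al., 2019).

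## 3 Preliminaries

**Label Shift.** There are $k\ge2$ labels and domains $P_0,\dots,P_m$ on $\mathcal X\times[k]$. Domain $i$ draws $Y$ from a prior $\pi_i$, then draws $X$ from a distribution that depends only on $Y$. The source is $P_0$ and the target is $P_1$. Any other domains only supply unlabeled data. Taking $P_1=P_0$ covers the case where labels come from the target.

We write $\mathrm{err}_i(h)=P_i(h(X)\ne Y)$ and $\mu(A)=P_0(X\in A)$. We assume $\pi_i(y)\ge\kappa>0$ for all $i,y$. The target weights $u_y=\pi_1(y)/\pi_0(y)$ then lie in $[\kappa,1/\kappa]$.

**Active Learning.** The *dimension* $d\ge1$ of a class $H$ is the largest VC dimension, over labels $y$, of the family $\{\{h=y\}:h\in H\}$. Let $h^*$ minimize $\mathrm{err}_1$ over $H$, and suppose $\mathrm{err}_1(h^*)\le\beta$. If the minimum is not attained, a near-minimizer serves. We make the usual measurability assumptions.

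The learner draws unlabeled points from every domain and may query the labels of source points. It must output a classifier $\hat h$, possibly randomized or outside $H$, with
$$\mathrm{err}_1(\hat h)\le \mathrm{err}_1(h^*)+\varepsilon$$
with probability at least $1-\delta$. We take $\delta\le1/10$ and put $\ell=\ln(1/\delta)$.

**Signatures.** The signature of class $y$ is
$$w_y=\big(\pi_i(y)/\pi_0(y)\big)_{i=1}^m\in\mathbb R^m .$$
Let $\Delta>0$ be an upper bound on the diameter of the signatures. We say that the shift has a *distinct*, *convex* or *simplex margin* if each $w_y$ is at distance at least $\kappa\Delta$ from, respectively, the other signatures, their convex hull, or their affine hull. Each condition implies the previous one.

With two classes, any nontrivial shift has a simplex margin. Three domains can give a convex margin for any $k$: take $\pi_0$ uniform and $w_y=(1,1)+\frac12(\cos\frac{2\pi y}k,\sin\frac{2\pi y}k)$.

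The learner knows $\beta,\kappa,\Delta$ and which margin holds. It does not know the priors. Constants $c,C>0$ depend only on $k,m,\kappa$ and may change from line to line. In particular, they do not depend on the scale $\Delta$. The notation $\tilde O$ also hides logarithms.

## 4 Label Shift as Supervision

Put $s_y=(w_y-\mathbf 1)/\Delta$. These points have diameter at most one, and $\sum_y\pi_0(y)s_y=0$, so $\|s_y\|\le1$. Label shift gives, for every $A\subseteq\mathcal X$,
$$\sigma(A):=\frac1\Delta\big(P_i(X\in A)-P_0(X\in A)\big)_{i=1}^m=\mathbb E_0\big[\mathbf 1_A(X)\,s_Y\big].\tag{1}$$
Thus unlabeled data reveal the average signature on any set. Hats on $\mu$ and $\sigma$ denote estimates from $N\ge2$ unlabeled points per domain. Their accuracy is governed by
$$a=\frac{d\ln N+\ell}{N\Delta^2}.$$

**The Pilot Classifier.** For centers $\mathbf c=(c_1,\dots,c_k)$ in the unit ball of $\mathbb R^m$, define
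$$\Phi(h,\mathbf c)=\sum_{j}\Big(2\langle c_j,\sigma(h=j)\rangle-\|c_j\|^2\mu(h=j)\Big)=\mathbb E_0\|s_Y\|^2-\mathbb E_0\|s_Y-c_{h(X)}\|^2.\tag{2}$$
The first expression involves no labels. The second shows that maximizing $\Phi$ is $k$-means clustering of the hidden signatures. The *pilot* is obtained by maximizing $\hat\Phi$ over $h\in H$ and $\mathbf c$, and then naming each cell by a majority vote of labeled points.

**Theorem 1.** *Suppose the shift has a distinct margin and $\beta+a\le c$. With $C\ell$ random source labels, the pilot $f$ satisfies $\mathrm{err}_0(f),\mathrm{err}_1(f)\le C(\beta+a)$ with probability at least $1-\delta$.*

In particular, in the realizable case every class of finite dimension can be learned to any accuracy from $O(\ell)$ labels.

**Two Classes.** To reach excess error below $\beta$, we must evaluate hypotheses more accurately. Consider $k=2$, $m=1$ and $A=\{h=1\}$. With $v_y=1/u_y$ and $\bar v=(v_1+v_2)/2$,
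$$\mathrm{err}_1(h)=\pi_1(1)-\frac{2}{v_1-v_2}\big(P_0(X\in A)-\bar v\,P_1(X\in A)\big).$$
Labels are therefore needed only for a sign and for the scalar $\bar v$.

An error of $\gamma|v_1-v_2|$ in $\bar v$ changes the cost of each mistake by a factor $1\pm O(\gamma)$, and so causes excess error $O(\gamma\beta)$. The pilot's cells are impure at rate $O(\beta)$. Ignoring the impurity gives $\gamma=O(\beta)$, while measuring it with $n$ labels gives $\gamma\approx\sqrt{\beta/n}$. This explains both $\beta^2$ and $\beta^3/\varepsilon^2$.

**Medial Distribution.** When the signatures are affinely dependent, an average signature no longer determines a label distribution. In convex position it still determines, up to a constant factor, how impure a set is. This is enough to locate the pilot's mistakes.

Let $e(A)=P_0(X\in A,\ f(X)\ne Y)$ and $\theta=\kappa^2/2$. Call $R$ a *medial region* if $\mu(R)\le C(\beta+\varepsilon)$ and
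$$e(A)\le\theta\mu(A)+\kappa\varepsilon/4\qquad\text{for every }A=\{h\ne f\}\setminus R,\quad h\in H.\tag{3}$$
Outside such a region, no hypothesis improves on $f$ by more than $\varepsilon/2$. Our medial distribution is the source conditioned on $R$. It introduces no bias, because it is used only to decide how to predict inside $R$.

## 5 Signature-Guided Active Learning

**Proposed Algorithm.** Algorithm 1 combines these steps. The supplement specifies its estimators.

> **Algorithm 1: Signature-Guided Active Learning**
>
> 1. **Pilot.** Compute $f$ from (2). If no margin is known, train $f$ on $\tilde O((d+\ell)/\varepsilon)$ random labels instead.
> 2. **Simplex margin.** Estimate the confusion matrix of $f$. Invert (1) to estimate the target error of every $h\in H$ from unlabeled data. Return the minimizer.
> 3. **Otherwise, find a medial region $R$.** With a convex margin, use unlabeled data only. Without one, use $\tilde O((d+\ell)/\varepsilon)$ random labels.
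> 4. **Learn inside $R$.** Estimate the target weights using $f$. Query random points of $R$ and minimize the weighted empirical error. Return this minimizer on $R$, and $f$ elsewhere.

**Theoretical Analysis.** We begin with the simplex case.

**Theorem 2.** *Suppose the shift has a simplex margin and $\beta+a\le c$. With $n\ge C\ell$ random source labels, Algorithm 1 returns $\hat h\in H$ such that, with probability at least $1-\delta$,*
$$\mathrm{err}_1(\hat h)-\mathrm{err}_1(h^*)\le C\left(\min\Big\{\beta^2,\sqrt{\beta^3\ell/n}\Big\}+\sqrt{\beta a}+a\right).$$

The last two terms are the usual agnostic rate for $N\Delta^2$ labeled points, here obtained from unlabeled ones. Hence
$$N=\tilde O\left(\frac{(d+\ell)(\beta+\varepsilon)}{\Delta^2\varepsilon^2}\right)\tag{4}$$
unlabeled points and $C\ell(1+\beta^3/\varepsilon^2)$ labels give excess error $\varepsilon$. If $\varepsilon\ge C\beta^2$, then $C\ell$ labels suffice. Shrinking the shift increases the need for unlabeled data but leaves the number of labels unchanged.

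**Theorem 3.** *Let $\beta+\varepsilon\le c$. Steps 1, 3 and 4 achieve excess error $\varepsilon$ with probability at least $1-\delta$, at the following costs.*

*(i) With a convex margin: $C(d+\ell)(1+\beta/\varepsilon)^2$ labels, and unlabeled data as in (4).*

*(ii) With no margin: $C(d+\ell)(1+\beta/\varepsilon)^2+\tilde O((d+\ell)/\varepsilon)$ labels, and $\tilde O((d+\ell)(\beta+\varepsilon)/\varepsilon^2)$ unlabeled points.*

Part (i) involves no disagreement coefficient, star number or logarithm of $1/\varepsilon$. Part (ii) is the baseline. It is the counterpart of Hanneke's worst-case bound, and we include it to complete the classification.

## 6 Lower Bounds and Classification

Each geometric condition is necessary for the improvement it gives.

**Theorem 4.** *Fix priors $\pi=(\pi_i)$ with entries at least $\kappa$. Let $d\ge1$, $\beta,\varepsilon\le c$ and $\delta=1/10$. In each case below, some class of dimension at most $d$ forces the stated cost on every learner.*

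*(a) If the signatures are affinely dependent and $\varepsilon\le c\beta$, then $cd\beta^2/\varepsilon^2$ labels are needed. If the labeled points are random, $cd\beta/\varepsilon^2$ are needed.*

*(b) If one signature lies in the convex hull of the others and $\varepsilon\le c\beta$, then $cd/\varepsilon$ labels are needed. If two signatures coincide, this holds for every $\beta\ge0$.*

*(c) If $\varepsilon\le c\beta^2$ and the priors are only known to lie within $C\beta$ of $\pi$, then $c\beta^3/\varepsilon^2$ labels are needed.*

*(d) If $\varepsilon\le c\beta$, a learner with $n$ labels and $N$ unlabeled points from each non-source domain needs $n+\beta\Delta^2N\ge cd\beta^2/\varepsilon^2$.*

*Parts (a)–(c) hold even if all input marginals are known exactly. Parts (a), (b) and (d) hold even if $\pi$ is known.*

By (d), the unlabeled sample size (4) is optimal, up to logarithms, among learners that use $o(d\beta^2/\varepsilon^2)$ labels when $\varepsilon\le c\beta$.

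For a set $U$ of prior matrices, consider the least number of labels that suffices, at $\delta=1/10$, for all instances with priors in $U$. Let $\Lambda_U(d,\beta,\varepsilon)$ be its supremum over classes of dimension at most $d$.

**Theorem 5.** *Every $\pi$ with positive entries has a neighborhood $U$ such that the following holds for all $d\ge1$ and $\beta,\varepsilon\le c$, with constants depending only on $\pi$. The types are those of Table 1.*

- *Tied: $\Lambda_U=\tilde\Theta(d\beta^2/\varepsilon^2+d/\varepsilon)$.*
- *Distinct: $\Lambda_U=O(1)$ if $\varepsilon\ge C\beta$, and $\Lambda_U=\tilde\Theta(d\beta^2/\varepsilon^2+d/\varepsilon)$ if $\varepsilon\le c\beta$.*
- *Convex: $\Lambda_U=O(1)$ if $\varepsilon\ge C\beta$, and $\Lambda_U=\Theta(d\beta^2/\varepsilon^2)$ if $\varepsilon\le c\beta$.*
- *Simplex: $\Lambda_U=O(1)$ if $\varepsilon\ge C\beta^2$, and $\Lambda_U=\Theta(\beta^3/\varepsilon^2)$ if $\varepsilon\le c\beta^2$.*

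*Logarithmic factors affect only the term $d/\varepsilon$.*

## 7 Conclusion

Label shift can supply most of the supervision that a learner needs. How much it supplies depends on whether each signature is separated from the other signatures, from their convex hull, or from their affine hull. One consequence is that unlabeled data from an additional domain can reduce the label complexity by an unbounded factor.

Several questions remain open. We treat $k,m,\kappa$ as constants and require $\beta$ to be below a constant that depends on them. The thresholds at $\beta$ and $\beta^2$ are located only up to constant factors. Our results are statistical, and we do not bound the time needed to optimize over $H$.

# Supplementary Materials

## A Proofs

Each upper bound intersects a bounded number of events of probability $1-\delta$. Rescaling $\delta$ changes only the constants. A run that would exceed its sample budget is stopped and counted as a failure.

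### A.1 Concentration

We use two standard VC inequalities (see Boucheron et al., 2005). For a family of VC dimension at most $V\ge1$ and $n\ge2$ independent samples, each of the following holds for all sets $A$ in the family with probability $1-\delta$:
$$|\hat P(A)-P(A)|\le C\sqrt{(V+\ell)/n},\tag{5}$$
$$|\hat P(A)-P(A)|\le C\big(\sqrt{\rho P(A)}+\rho\big),\qquad \rho=(V\ln n+\ell)/n.\tag{6}$$
Boolean combinations of boundedly many such families have VC dimension $O(V)$.

Write $z(A)=(\mu(A),\sigma(A))\in\mathbb R^{m+1}$.

**Lemma 1.** *Assume a distinct margin. For a family of VC dimension at most $Cd$, with probability $1-\delta$ every set $A$ in it satisfies*
$$\|\hat z(A)-z(A)\|\le C\big(\sqrt{a\mu(A)}+a\big).$$

*Proof.* Apply (6) in each domain, where $\rho\le Ca\Delta^2$ and $P_i(X\in A)\le\mu(A)/\kappa$. Divide by $\Delta$ for the coordinates of $\sigma$. The remaining powers of $\Delta$ are bounded, because the margin gives $\kappa\Delta\le\|w_1-w_2\|\le\sqrt m/\kappa$. ∎

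Apply Lemma 1 to the sets $\{h=y\}$ and $\{h=y,\ h'\ne y'\}$ with $h,h'\in H$. Write $z_j(g)=z(g=j)$. Then
$$z_j(g)-z_j(h^*)=z(g=j,\ h^*\ne j)-z(h^*=j,\ g\ne j).$$
So for any $g$ obtained from a member of $H$ by permuting labels, with $D=\mu(g\ne h^*)$,
$$\big\|(\hat z_j(g)-\hat z_j(h^*))-(z_j(g)-z_j(h^*))\big\|\le C(\sqrt{aD}+a).\tag{7}$$

### A.2 Proof of Theorem 1

Let $(g,\hat{\mathbf c})$ maximize $\hat\Phi$. By Lemma 1, $|\hat\Phi-\Phi|\le C\sqrt a$ uniformly. Compare with the feasible pair $(h^*,(s_y)_y)$, and note that $\mathrm{err}_0(h^*)\le\beta/\kappa$. By (2),
$$\mathbb E_0\|s_Y-\hat c_{g(X)}\|^2\le\beta/\kappa+C\sqrt a .$$
Every class has source probability at least $\kappa$, so
$$\min_j\|s_y-\hat c_j\|^2\le C(\beta+\sqrt a)\qquad\text{for every }y.\tag{8}$$

For small $c$, these distances are at most $\kappa/4$. The $s_y$ are $\kappa$-separated, so different classes have different nearest centers. Hence there is a permutation $\tau$ with $\|\hat c_j-s_{\tau(j)}\|\le\kappa/4$. Put $f=\tau\circ g$, and reindex the centers so that $\hat c_y$ is near $s_y$.

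For $j\ne y$ we have
$$\kappa^2/2\le\|s_y-\hat c_j\|^2-\|s_y-\hat c_y\|^2\le4 .$$
Therefore
$$\Phi(h^*,\hat{\mathbf c})-\Phi(f,\hat{\mathbf c})\ge\tfrac{\kappa^2}2\,\mathrm{err}_0(f)-4\beta/\kappa .$$
The empirical version of the left side is nonpositive, since $\hat\Phi(f,\hat{\mathbf c})$ is the maximum value. By (7),
$$\mathrm{err}_0(f)\le C(\beta+\sqrt{aD}+a),\qquad D\le\mathrm{err}_0(f)+\beta/\kappa .$$
The AM–GM inequality gives $\mathrm{err}_0(f)\le C(\beta+a)$. Also $\mathrm{err}_1(f)\le\mathrm{err}_0(f)/\kappa$.

It remains to find $\tau$. For small $c$, each cell $\{g=j\}$ has mass at least $\kappa/2$, and the label $\tau(j)$ has conditional probability at least $3/4$ there. By Chernoff bounds, majority votes over $C\ell$ random labeled points recover $\tau$. ∎

**The confusion matrix.** For any $f$ with $\mathrm{err}_0(f)\le c$, define
$$F_j=\{f=j\},\qquad K_{yj}=P_0(Y=y\mid X\in F_j),\qquad \bar u_j=P_1(X\in F_j)/\mu(F_j).$$
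Then $\mu(F_j)\ge\kappa/2$. Label shift gives $\bar u=K^\top u$, which is the identity of Lipton et al. (2018). Thus
$$\|K-I\|\le C\,\mathrm{err}_0(f)\le\tfrac12,\qquad u=K^{-\top}\bar u.\tag{9}$$

### A.3 Proof of Theorem 2

**A formula for the target error.** Let $S$ be the matrix with columns $(1,s_y)$, and let $p(A)=(P_0(X\in A,Y=y))_y$. By (1), $z(A)=Sp(A)$.

For each $y$, the simplex margin gives an affine function that equals one at $s_y$, vanishes at the other signatures, and has gradient norm at most $1/\kappa$. Its constant term is at most $1/\kappa$ in absolute value, since it vanishes somewhere in the unit ball. These functions form a bounded left inverse of $S$. Hence the smallest singular value of $S$ is at least $c$.

Let $M$ have columns $z(F_j)/\mu(F_j)$. Then $M=SK$, so its smallest singular value is also at least $c$. With $M^+=(M^\top M)^{-1}M^\top$, we have $p(A)=KM^+z(A)$. By (9),
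$$1-\mathrm{err}_1(h)=\sum_y\big[L\,z_y(h)\big]_y,\qquad L=\mathrm{diag}(K^{-\top}\bar u)\,K\,M^+.\tag{10}$$

**The estimator.** By Lemma 1, the unlabeled data estimate $M$ and $\bar u$ to within $C\sqrt a$. For $K$ there are two cases.

- If $\beta n\le\ell$, take $\hat K=I$. By (9), its error is at most $C(\beta+a)$.
- Otherwise, take the empirical confusion matrix on $\lfloor n/2\rfloor$ fresh labeled points. Each cell receives at least $cn$ of them. Each entry is the mean of a Bernoulli variable with variance at most $C(\beta+a)$. Bernstein's inequality and $\ell/n<\beta$ give
$$\|\hat K-K\|\le C\big(\sqrt{(\beta+a)\ell/n}+\ell/n\big)\le C\big(\sqrt{\beta\ell/n}+\sqrt a\big).$$

Matrix inversion is Lipschitz on matrices whose singular values are bounded below. So the plug-in estimate $\hat L$ satisfies
$$\|\hat L-L\|\le C\gamma,\qquad\gamma=\min\{\beta,\sqrt{\beta\ell/n}\}+\sqrt a .$$
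Let $\hat h$ maximize $\sum_y[\hat L\,\hat z_y(h)]_y$ over $H$.

**The excess error.** Let $x$ be the excess error of $\hat h$, and put $D=\mu(\hat h\ne h^*)$. Then $D\le(2\beta+x)/\kappa$. By (10),
$$x=\sum_y\big[L(z_y(h^*)-z_y(\hat h))\big]_y .$$
The empirical version of this sum is nonpositive. Also $\|z_y(h^*)-z_y(\hat h)\|\le\sqrt2\,D$. Together with (7), this gives
$$x\le C\big(\gamma D+\sqrt{aD}+a\big)\le C\gamma(\beta+x)+C\sqrt{a\beta}+C\sqrt{ax}+Ca .$$
For small $c$ we have $C\gamma\le1/4$. Also $C\sqrt{ax}\le x/4+C^2a$. Hence $x\le C(\gamma\beta+\sqrt{a\beta}+a)$. Since $\beta\sqrt a\le\sqrt{\beta a}$, this is the claimed bound. ∎

### A.4 Proof of Theorem 3

Put $b=\beta+\varepsilon$. We first show that a medial region suffices, and then give the two constructions.

**Lemma 2.** *Suppose $\mathrm{err}_0(f)\le Cb$ and $R$ is a medial region. Then excess error $\varepsilon$ is achievable with $C(d+\ell)b^2/\varepsilon^2$ labels and $C(d+\ell)b/\varepsilon^2$ unlabeled points.*

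*Proof.* Outside $R$, the classifiers $f$ and $h^*$ differ only on $A=\{h^*\ne f\}\setminus R$. The target loss of $f$ on $A$ is at most $e(A)/\kappa$. On $A$, $h^*$ is wrong whenever $f$ is right, so its target loss there is at least $\kappa(\mu(A)-e(A))$. By (3), the difference is at most
$$(2/\kappa)\,e(A)-\kappa\mu(A)\le\varepsilon/2 .$$

Next estimate $K$ and $\bar u$ from $C\ell b^2/\varepsilon^2$ labeled source points and as many unlabeled target points. By Hoeffding's inequality and (9), this gives $\|\hat u-u\|_\infty\le c'\varepsilon/b$ for any prescribed constant $c'$.

Draw $n'=C'(d+\ell)b/\varepsilon^2$ source points and query those in $R$. By a Chernoff bound there are at most $C(d+\ell)b^2/\varepsilon^2$ of them. Choose $h\in H$ minimizing $\sum\hat u_{y}\mathbf 1[h(x)\ne y]$ over the queried points.

If $\mu(R)\le\kappa\varepsilon/2$, any choice has target loss at most $\varepsilon/2$ on $R$. Otherwise, a Chernoff bound shows that at least $n'\mu(R)/2$ points land in $R$. Apply (5) to the $k$ families $\{Y=y,\ h(X)\ne y\}$ under the medial distribution. The excess target loss on $R$ is then at most
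$$C\mu(R)\left(\sqrt{\frac{d+\ell}{n'\mu(R)}}+\frac{c'\varepsilon}b\right)\le\frac\varepsilon2,$$
for large $C'$ and small $c'$. ∎

**Lemma 3.** *With a convex margin, a medial region for the pilot can be found with no further labels, using unlabeled data as in (4).*

*Proof.* Run the pilot with $a\le\varepsilon$, so that $e(\mathcal X)\le Cb$. Put $\lambda=\kappa\theta/3$. For small $c$, (8) gives $\|\hat c_y-s_y\|\le\lambda/4$.

By the convex margin and hyperplane separation, there are unit vectors $v_j$ with
$$\langle v_j,\hat c_y-\hat c_j\rangle\ge3\kappa/4\qquad\text{for all }y\ne j.$$
The learner chooses any such vectors. Define
$$\psi(x,y)=\langle v_{f(x)},\ s_y-\hat c_{f(x)}\rangle .$$
Then $|\psi|\le\lambda/4$ when $y=f(x)$, and $\kappa/2\le\psi\le2$ otherwise. By (1), the quantity $\mathbb E_0[\mathbf 1_A(\psi-\lambda)]$ is estimated without labels by
$$T(A)=\sum_j\big\langle v_j,\ \hat\sigma(A\cap F_j)-\hat\mu(A\cap F_j)\,\hat c_j\big\rangle-\lambda\hat\mu(A).$$

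Let $\alpha=\kappa^2\varepsilon/24$, and start with $R=\emptyset$. In each round, draw fresh unlabeled data. If some $A=\{h\ne f\}\setminus R$ has $T(A)>2\alpha$, add it to $R$. Otherwise stop.

Given the past, the sets $A\cap F_j=(F_j\setminus R)\cap\{h\ne j\}$ form a family of VC dimension at most $d$. By Lemma 1 and AM–GM, $\tilde O((d+\ell)/(\Delta^2\varepsilon))$ points per domain make the estimation error of $T(A)$ at most $\lambda\mu(A)/4+\alpha$. We allow failure probability $\delta\alpha/3$ per round. Then
$$\tfrac\kappa2e(A)-\tfrac{3\lambda}2\mu(A)-\alpha\ \le\ T(A)\ \le\ 2e(A)-\tfrac\lambda2\mu(A)+\alpha .\tag{11}$$

By the upper bound, each added set satisfies $2e(A)\ge\lambda\mu(A)/2+\alpha$. The added sets are disjoint. So there are at most $2e(\mathcal X)/\alpha\le Cb/\varepsilon$ of them, and $\mu(R)\le4e(\mathcal X)/\lambda\le Cb$. The total failure probability is at most $\delta$, and the total sample size is as in (4).

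At termination, the lower bound in (11) gives $e(A)\le(3\lambda/\kappa)\mu(A)+6\alpha/\kappa$ for every remaining $A$. This is (3). ∎

Lemmas 2 and 3 prove part (i).

For part (ii), let $f$ minimize the empirical error on $\tilde O((d+\ell)/\varepsilon)$ random source examples. By (6), $\mathrm{err}_0(f)\le Cb$. Append an independent uniform coordinate $\xi\in[0,1]$ to each input, so that regions may be randomized. The next construction selects points by weighted disagreement, in the spirit of Castro et al. (2023).

**Lemma 4.** *With no margin assumption, a medial region for $f$ can be found from $\tilde O((d+\ell)/\varepsilon)$ random labeled source points.*

*Proof.* Draw $\tilde O((d+\ell)/\varepsilon)$ source points, and keep one set $\{h\ne f\}$ for each pattern on them. Call this finite family $\mathcal A$. Sauer's lemma gives $\ln|\mathcal A|=\tilde O(d)$. By (6), applied to symmetric differences, every set $\{h\ne f\}$ is within $\mu$-distance $\kappa\varepsilon/16$ of a member of $\mathcal A$.

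Give weight $q_A=1$ to each $A\in\mathcal A$, and keep one more weight $q=1$. Process fresh labeled examples $(x_t,y_t)$ for $t=1,\dots,n$. Using the current weights, set
$$\varphi_t(x)=\frac{\sum_{A\ni x}q_A}{q+\sum_{A\ni x}q_A}.$$
Write $\varphi_t$ for $\varphi_t(x_t)$, and let $e_t=\mathbf 1[f(x_t)\ne y_t]$. Put $\eta=\theta/32$. Let $g_t=1/2$ if $e_t=1$, and $g_t=-\eta$ otherwise. Update
$$q_A\leftarrow q_A\big(1+g_t(1-\varphi_t)\mathbf 1_A(x_t)\big),\qquad q\leftarrow q\,(1-g_t\varphi_t).$$

The changes cancel, so the weights always sum to $|\mathcal A|+1$. Put $B=\ln(|\mathcal A|+1)$. For $r\in[0,1/2]$ we have $\ln(1+r)\ge r/2$ and $\ln(1-r)\ge-2r$. Taking logarithms of the final weights gives
$$\sum_t(1-\varphi_t)\mathbf 1_A(x_t)\,e_t\le8\eta\sum_t(1-\varphi_t)\mathbf 1_A(x_t)+4B,\qquad \frac\eta2\sum_t\varphi_t(1-e_t)\le\sum_te_t+B.\tag{12}$$

For adapted $Z_t\in[0,1]$, each of $\sum_tZ_t$ and $\sum_t\mathbb E_{t-1}Z_t$ is at most twice the other plus $2\ln(2/\delta')$, with probability $1-\delta'$. This follows from $\mathbb E e^{Z}\le e^{2\mathbb EZ}$, $\mathbb Ee^{-Z}\le e^{-\mathbb EZ/2}$ and Markov's inequality. Apply it to the sums in (12), with a union bound over $\mathcal A$.

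Set $R=\{(x,\xi):\xi\le\frac1n\sum_t\varphi_t(x)\}$. Then, for every $A\in\mathcal A$,
$$e(A\setminus R)\le\theta\mu(A\setminus R)+C(B+\ell)/n,\qquad \mu(R)\le Ce(\mathcal X)+C(B+\ell)/n .$$
Take $n=C'(B+\ell)/\varepsilon$, so that the additive term is at most $\kappa\varepsilon/8$. Passing from $\mathcal A$ to all sets $\{h\ne f\}$ costs at most another $\kappa\varepsilon/8$. This proves (3). ∎

Lemmas 2 and 4 prove part (ii). ∎

### A.5 Proof of Theorem 4

All constructions use a finite input space. We specify $P_0$ and put $P_i(x,y)=w_y(i)P_0(x,y)$, with $w_y(0)=1$. The optimal target label at $x$ maximizes $u_yP_0(y\mid x)$.

Each label $y$ has an *anchor* point $o_y$. Unless stated otherwise, it has label $y$ surely. The anchors take whatever mass makes the source prior equal to $\pi_0$, and every hypothesis labels $o_y$ with $y$. In each construction $H$ contains the optimal target classifier, so the excess error is nonnegative at every point.

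**Parts (a) and (d).** Choose $\lambda\in\mathbb R^k$ with $\sum_y\lambda_y=0$ and $\|\lambda\|_\infty=1$, and put $\zeta=\|\sum_y\lambda_yw_y\|$. For (a), take an affine dependence, so that $\zeta=0$. For (d), take $\lambda=(1,-1,0,\dots,0)$, so that $\zeta\le\Delta$.

Let $y^+$ maximize $u_y\lambda_y$ and let $y^-$ minimize it. The gap $G$ between these two values is at least $\kappa$. Let $\eta$ be the probability vector with $\eta_y\propto1/u_y$, so that $\eta_y\ge\kappa^2/k$. Put
$$t=\kappa\beta,\qquad\gamma=8\varepsilon/(tG).$$
The condition $\varepsilon\le c\beta$ ensures $\gamma\le\min_y\eta_y/2$.

Take $d$ pairs of points $(x_j,x_j')$, each point of source mass $t/(2d)$. For $\omega\in\{\pm1\}^d$, give $x_j$ the label distribution $\eta+\omega_j\gamma\lambda$, and give $x'_j$ the distribution $\eta-\omega_j\gamma\lambda$. The perturbations cancel in each pair, so the anchors and priors do not depend on $\omega$.

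Optimal labels on pair $j$ are $(y^+,y^-)$ or $(y^-,y^+)$, according to $\omega_j$. These $2^d$ classifiers form a class of dimension $d$. The best target error is at most $t/\kappa=\beta$.

Flipping $\omega_j$ changes the label distribution on pair $j$ by at most $C\gamma^2$ in KL divergence. It leaves the source marginal unchanged. In each other domain it changes two masses, each at least $ct/d$, by at most $\gamma\zeta t/d$. In particular, the marginals are identical when $\zeta=0$.

Let $n_j$ count the queries in pair $j$. By the chain rule, the KL divergence between the two laws of the learner's observations is at most
$$C\gamma^2\big(\mathbb E_\omega n_j+N\zeta^2t/d\big).$$
Suppose
$$\mathbb E\sum_jn_j+N\zeta^2t\le cd/\gamma^2,\tag{13}$$
where $\omega$ is uniform. By Pinsker's and Jensen's inequalities, the total variation distance between the two laws, averaged over $\omega$ and $j$, is at most $1/2$.

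For any fixed classifier, randomized or not, the excess errors on pair $j$ under the two values of $\omega_j$ sum to $t\gamma G/d$. Hence the expected excess error on all pairs is at least $t\gamma G/4$. It never exceeds $t\gamma G$. So it exceeds $t\gamma G/8=\varepsilon$ with probability at least $1/7$.

A successful learner therefore violates (13). Since $\sum_jn_j\le n$, this proves (d) and the first claim of (a). For random labeled points, $\mathbb E\sum_jn_j=nt$, which proves the second claim.

**Part (b).** Write $w_{y_0}=\sum_{y\ne y_0}\lambda_yw_y$ for a probability vector $\lambda$. If two signatures coincide, choose $y_0$ so that $\lambda$ can be a point mass, and take it to be one. Let $y_1$ maximize $u_y\lambda_y$. Put
$$G=\kappa/k,\qquad t=8\varepsilon/G,\qquad r=\lfloor\kappa/t\rfloor\ge4 .$$

Take $d$ groups of $r$ points, each point of source mass $t/d$. In each group, independently, one uniformly chosen *special* point has label distribution $\lambda$. The other points have label $y_0$. Special and ordinary points have the same average signature, so no input marginal depends on these choices.

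Let $H$ consist of the classifiers that label one point per group with $y_1$ and the rest with $y_0$. It has dimension $d$. The best error is at most $t/\kappa\le\beta$ when $\varepsilon\le c\beta$. It is zero when $\lambda$ is a point mass.

Tell the learner whether each queried point is special. Call a group *resolved* if its special point is found, or if more than $r/2$ of its points are queried. A query in an unresolved group finds the special point with probability at most $2/r$. At most $2n/r$ groups receive more than $r/2$ queries. So if $n\le dr/8$, the expected number of resolved groups is at most $d/2$.

Let $p_i$ be the probability that the output labels point $i$ of a given group differently from $y_0$. If $i$ is special, the excess error in that group is at least
$$\frac{Gt}d\,Z,\qquad Z=\min\Big\{1,\ 1-p_i+\sum_{i'\ne i}p_{i'}\Big\}.$$
At most one choice of $i$ gives $Z<1$. In an unresolved group, the special point is conditionally uniform over at least two candidates, so $Z$ has conditional mean at least $1/2$.

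The average of $Z$ over groups lies in $[0,1]$ and has mean at least $1/4$. It exceeds $1/8$ with probability at least $1/7$, and then the excess error exceeds $Gt/8=\varepsilon$. Hence $n>dr/8\ge cd/\varepsilon$.

**Part (c).** Put $t=c'\beta$ for a small constant $c'$. Give the anchor $o_1$ label 2 with probability $t$, and label 1 otherwise. Add a point $x^*$ of source mass $t$, with label distribution $(\eta_1,\eta_2)$ on $\{1,2\}$ satisfying $u_1\eta_1=u_2\eta_2$. Then $\eta_1,\eta_2\ge\kappa^2/2$.

Let $\gamma=3\varepsilon/(\kappa^3t)$. The condition $\varepsilon\le c\beta^2$ ensures $\gamma\le t/2$. Define two instances by
$$P_i^\pm(x,1)=\big(w_1(i)\pm\gamma w_2(i)\big)P_0(x,1),\qquad P_i^\pm(x,2)=w_2(i)\big(P_0(x,2)\mp\gamma P_0(x,1)\big),$$
leaving the other labels unchanged.

For small $t$, these masses are nonnegative. Each is a function of $(i,y)$ times a function of $(x,y)$, so label shift holds. The two perturbations cancel at every $x$, so both instances have the same input marginals in every domain. Their priors are within $C\gamma\le C\beta$ of $\pi$.

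In both instances the optimal label at $o_y$ is $y$, and the best target error is at most $Ct\le\beta$. At $x^*$,
$$P_1^\pm(x^*,1)-P_1^\pm(x^*,2)=\pm2\gamma u_2t\eta_1 ,$$
which has absolute value at least $\kappa^3\gamma t=3\varepsilon$.

Let $H$ consist of the two optimal classifiers. A successful output predicts 1 at $x^*$ with probability at least $2/3$ under $P^+$, and at most $1/3$ under $P^-$. So the learner distinguishes the two instances with error probability at most $1/10$.

A query at $o_1$ compares two Bernoulli distributions whose means lie in $[t/2,3t/2]$ and differ by at most $2\gamma$. Its KL divergence is at most $C\gamma^2/t$. A query at $x^*$ contributes at most $C\gamma^2$, and other queries contribute nothing. Pinsker's inequality gives
$$n\ge ct/\gamma^2\ge c\beta^3/\varepsilon^2 .\qquad∎$$

### A.6 Proof of Theorem 5

Unless the signatures are tied, let $\Delta$ be twice their diameter. By continuity, for small $\kappa$, the bound $\pi_i(y)\ge\kappa$ and the margin belonging to the type of $\pi$ hold throughout a neighborhood $U$ of $\pi$.

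For the upper bounds, Theorem 1 gives $O(1)$ labels when the signatures are not tied and $\varepsilon\ge C\beta$. Theorem 2 gives both simplex bounds. Theorem 3(i) gives the convex rate, and Theorem 3(ii) gives the two remaining rates.

For the lower bounds, the tied, distinct and convex types are all affinely dependent, so Theorem 4(a) applies to them. Theorem 4(b) applies to the first two. In the tied case with $\varepsilon>c\beta$, we have $d\beta^2/\varepsilon^2=O(d)$, so part (b) alone suffices. For the simplex type, the two instances of Theorem 4(c) have priors in $U$ once $\beta\le c$. ∎
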